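\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem,booktabs,array}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=5pt,label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\UT}{\mathcal U_T}
\newcommand{\X}{\mathcal X}
\newcommand{\Reach}{\mathfrak R_T}
\newcommand{\Rad}{\mathsf R}
\newcommand{\RF}{\mathcal F_T}
\newcommand{\sinc}{\operatorname{sinc}}
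\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title[Reachable states of acoustic point sources]{Reachable States of Acoustic Point Sources:\\ A Short Proof of the Ammari--Sini Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the equation
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{j=1}^Mq_j(t)\,\delta_{z_j}
\quad\text{in }(0,\infty)\times\R^3,
\]
with constants $k,\rho>0$, zero initial data, distinct points $z_j$, and amplitudes vanishing outside $[0,T]$. Ammari and Sini determined the finite-energy states that can be produced at time $T$. We give a short, self-contained proof of the whole of their main theorem:
\begin{enumerate}
\item A square-integrable amplitude produces finite energy at time $T$ exactly when it lies in $H^1_0(0,T)^M$.
\item On this space the terminal energy is comparable to $\norm{q'}_{L^2}^2$. It is proportional to $\norm{q'}_{L^2}^2$ when $T$ is at most the shortest travel time between two sources.
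\item The reachable space is closed and has infinite codimension among the energy states supported in the propagation region.
\item Reachability is characterized by the form of the radiation field.
\end{enumerate}
All four statements are derived from one formula for the spatial Fourier transform of the terminal state. No large-time or far-field asymptotics, wavefront traces, Rellich lemma or spherical harmonics are needed. The argument also raises the factor $1/2$ in their coercivity bound to $3/4$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The terminal-state problem}
Fix $T>0$, constants $k,\rho>0$, and distinct points $z_1,\ldots,z_M\in\R^3$. The sound speed is $c=\sqrt{k/\rho}$. Amplitudes $q\in L^2(0,T)^M$ are real and are always extended by zero to $\R$. The causal solution of
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{j=1}^Mq_j(t)\delta_{z_j},
\qquad w(0)=\partial_tw(0)=0,
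\]
is the classical retarded potential
\begin{equation}\label{eq:retarded}
w(t,x)=\frac{\rho}{4\pi}\sum_{j=1}^M\frac{q_j(t-|x-z_j|/c)}{|x-z_j|}.
\end{equation}
Its terminal state $S_Tq=(w(T),\partial_tw(T))$ is, to begin with, a pair of distributions.

States are measured in the real space $\X=\dot H^1(\R^3)\times L^2(\R^3)$, where $\dot H^1\subset L^6$ is the completion of $C_c^\infty$ for the norm $\norm{\nabla u}_{L^2}$. The squared norm of $y=(u_0,u_1)\in\X$ is the energy
\[
\E(y)=\frac12\int_{\R^3}\left(\rho^{-1}|\nabla u_0|^2+k^{-1}|u_1|^2\right)\dd x,
\]
and we set $\E(y)=+\infty$ for $y\notin\X$. The control space and the reachable space are
\[
\UT=H^1_0(0,T)^M,\qquad \norm q_{\UT}=\norm{q'}_{L^2(0,T)^M},
\qquad \Reach=S_T(\UT).
\]
The problem is to describe $\Reach$ and to decide whether $q$ depends continuously on $S_Tq$.

\subsection{Motivation}
Point sources model small resonant bubbles and loudspeaker arrays. With these applications in view, Ammari and Sini solved the problem in \cite[Theorem~1.1]{AS}. Their proof lets the wave travel to infinity twice, first to compute its energy and then to identify its radiation field. The theorem itself involves only the state at time $T$. We show that both quantities can be read off at that time, from a single exact formula.

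\subsection{Related results and the contribution of this note}\leavevmode

\smallskip
\noindent\emph{Point-source control.}
The closest work is \cite{AS}. The theorem below, with $1/2$ in place of $3/4$ and with $H^1$ amplitudes in (i), comes from that paper. So do the energy identity \eqref{eq:energy} on $\UT$ and the idea that finite duration compensates for a degeneracy at zero frequency. In a sequel \cite{ASdisp}, the same authors record the form of (i) for $L^2$ amplitudes (Remark~2.2 there), so we do not claim that form as new. Proposition~2.4 of the sequel bounds $S_T$ from below as a map from $L^2(0,T)^M$ to $L^2\times H^{-1}$, by compactness and unique continuation and without an explicit constant. Their one-dimensional study \cite{AS1D} uses Riemann invariants; in that setting injectivity and closedness of the range can fail. For the earlier regularity theory of interior point control, see Triggiani \cite{Triggiani}.

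\medskip
\noindent\emph{Fourier description of radiation.}
The radiation field and its isometry property go back to Lax and Phillips \cite{LP} and Friedlander \cite{Friedlander}. It is also classical that the wave left by a source is determined by the space-time Fourier transform of the source on the light cone; see Devaney \cite{Devaney}. Proposition~\ref{prop:terminal} is an instance of this principle. The combination $\widehat u_1+i\omega\widehat u_0$ and the parallelogram computation used below also occur in the proof of \cite[Theorem~5.1]{AS}, where they serve to show that the radiation transform is onto.

\medskip
\noindent\emph{Positivity of the sinc matrix.}
The great-circle argument in Lemma~\ref{lem:G} is taken from Michelangeli and Scandone \cite[proof of Theorem~2.6]{MS}, who adapt it from zu Castell, Filbir and Szwarc \cite{CFS}. We reproduce it in full.

\medskip
\noindent\emph{Main contributions.}
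What this note adds is a shorter route to the theorem. We compute the Fourier transform of the terminal state directly for $L^2$ amplitudes, so that the energy identity holds even when the energy is infinite. One matrix inequality then gives both the endpoint conditions and coercivity. Infinite codimension follows from injectivity for an array with one more source. The radiation criterion is the same Fourier formula, read in the time variable. Table~\ref{tab:comparison} shows which arguments are replaced. No result of the papers discussed above is assumed.

\begin{table}[ht]
\centering\small
\begin{tabular}{P{2.9cm}P{7.2cm}P{4.4cm}}
\toprule
Step & Argument in \cite{AS} & Argument here\\
\midrule
Terminal state & Hardy's inequality and density (Prop.~2.1) & Explicit formula \eqref{eq:duhamel}\\\addlinespace
Energy identity & Energy conservation, large-time expansion on a shell, density (Thm.~3.2) & Plancherel at time $T$\\\addlinespace
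Positivity of the Gram matrix & Rellich's lemma and unique continuation (Lemma~3.4) & An entire function of one variable \cite{CFS,MS}\\\addlinespace
Endpoint conditions and coercivity & Radial energy lemma, jumps across wavefronts, singularities at the sources, spectral cutoff (Lemma~2.2, Thms.~2.3 and~4.1) & The inequality \eqref{eq:pointwise}\\\addlinespace
Infinite codimension & Duality and free waves built from spherical harmonics (Lemma~4.5, Prop.~4.6) & Injectivity for $M+1$ sources\\\addlinespace
Radiation criterion & Kirchhoff's formula, far-field limit, a second energy computation (Thms.~5.1 and~5.3) & Fourier inversion of \eqref{eq:terminal}\\
\bottomrule
\end{tabular}
\medskip
\caption{The steps of the two proofs.}\label{tab:comparison}
\end{table}

\subsection{Main theorem}
We keep the notation of \cite{AS}. With $\sinc x=\sin x/x$ and $\sinc0=1$, let
\[
\kappa_0=\frac{\rho^2c}{4\pi k},\qquad
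G_{j\ell}(\omega)=\sinc\frac{\omega|z_j-z_\ell|}{c},\qquad
m(b)=\inf_{|\omega|\ge b}\lambda_{\min}G(\omega),
\]
where $\lambda_{\min}$ is the least eigenvalue. The propagation region is $K_T=\bigcup_j\overline{B(z_j,cT)}$. Let $\Rad u(p,\theta)=\int_{x\cdot\theta=p}u\dd S$ be the Radon transform. The radiation field of a compactly supported $y=(u_0,u_1)\in\X$ is
\begin{equation}\label{eq:radiation}
\RF[y](\sigma,\theta)=\partial_\sigma\Bigl[(c^{-1}\Rad u_1-\partial_p\Rad u_0)\bigl(c(T-\sigma),\theta\bigr)\Bigr],
\qquad(\sigma,\theta)\in\R\times\Sph.
\end{equation}
Lemma~\ref{lem:radiation} extends $\RF$ by continuity to a map $\X\to L^2(\R\times\Sph)$.

\begin{theorem}[Reachable states; after Ammari and Sini]\label{thm:main}
The following hold for every $T>0$ and all distinct $z_1,\ldots,z_M\in\R^3$.
\begin{enumerate}
\item For $q\in L^2(0,T)^M$, one has $S_Tq\in\X$ exactly when $q\in\UT$. For $q\in H^1(0,T)^M$, this means that $q_j(0)=q_j(T)=0$ for all $j$.
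\item Every $q\in\UT$ satisfies
\begin{equation}\label{eq:bounds}
\kappa_0c_T\norm q_{\UT}^2\le\E(S_Tq)\le M\kappa_0\norm q_{\UT}^2,
\end{equation}
and the best constant $c_T$ satisfies
\begin{equation}\label{eq:cT}
0<\frac34\,m\Bigl(\frac{\pi}{2T}\Bigr)\le c_T\le1.
\end{equation}
If $M=1$, or if $cT\le|z_j-z_\ell|$ for all $j\ne\ell$, then $\E(S_Tq)=\kappa_0\norm q_{\UT}^2$ on $\UT$, and $c_T=1$.
\item The map $S_T$ is a bounded isomorphism of $\UT$ onto $\Reach$, which is closed in $\X$. Moreover, $\Reach$ is a subspace of infinite codimension in the space of energy states supported in $K_T$.
\item A state $y\in\X$ lies in $\Reach$ exactly when
\begin{equation}\label{eq:criterion}
\RF[y](\sigma,\theta)=\rho\sum_{j=1}^Mf_j(\sigma+\theta\cdot z_j/c)
\end{equation}
for some $f\in L^2(0,T)^M$, extended by zero, with $\int_0^Tf_j=0$ for all $j$. In that case $q(t)=\int_0^tf(s)\dd s$ is the only amplitude producing $y$.
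\end{enumerate}
\end{theorem}

Section~\ref{sec:fourier} computes the terminal state and Section~\ref{sec:energy} its energy. Parts (i)--(iii) follow in Section~\ref{sec:range}, and part (iv) in Section~\ref{sec:radiation}.

\section{The terminal state in Fourier variables}\label{sec:fourier}

\subsection{Conventions}
Fourier transforms have kernel $e^{-i\omega t}$ in time and $e^{-ix\cdot\xi}$ in space, with no prefactor. We write $\ip{\cdot}{\cdot}$ for the Hermitian product on $\mathbb C^M$. Spherical coordinates with axis along $x\in\R^3$ give
\begin{equation}\label{eq:sphere}
\frac1{4\pi}\int_{\Sph}e^{i\theta\cdot x}\dd\theta
=\frac12\int_{-1}^1e^{i\mu|x|}\dd\mu=\sinc|x|.
\end{equation}
If $y=(u_0,u_1)$ is a pair of compactly supported distributions, then $\widehat u_0$ and $\widehat u_1$ are smooth. For $(\omega,\theta)\in\R\times\Sph$ we set
\begin{equation}\label{eq:Z}
Z[y](\omega,\theta)=c^{-2}e^{-i\omega T}\bigl(\widehat u_1(\xi)+i\omega\,\widehat u_0(\xi)\bigr),
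\qquad \xi=-\omega\theta/c.
\end{equation}

\subsection{The transform of the retarded potential}
\begin{proposition}[Terminal formula]\label{prop:terminal}
Let $q\in L^2(0,T)^M$. Then $w\in C^1([0,\infty);\mathcal S'(\R^3))$, the pair $S_Tq$ is supported in $K_T$, and
\begin{equation}\label{eq:terminal}
Z[S_Tq](\omega,\theta)=\rho\sum_{j=1}^M\widehat q_j(\omega)\,e^{i\omega\theta\cdot z_j/c}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi=-\omega\theta/c$. Transform the $j$th term of \eqref{eq:retarded} in polar coordinates about $z_j$, using \eqref{eq:sphere}, and substitute $r=c(t-s)$:
\begin{equation}\label{eq:duhamel}
\begin{aligned}
\widehat w(t,\xi)
&=\rho\sum_je^{-i\xi\cdot z_j}\int_0^{ct}q_j(t-r/c)\sinc(r|\xi|)\,r\dd r\\
&=\rho c^2\sum_je^{i\omega\theta\cdot z_j/c}\int_0^t\frac{\sin\omega(t-s)}{\omega}\,q_j(s)\dd s.
\end{aligned}
\end{equation}
At $\omega=0$ the last kernel is read as $t-s$. The derivative $\partial_t\widehat w$ is the same expression with kernel $\cos\omega(t-s)$. It is continuous in $t$ and bounded uniformly in $(t,\xi)$, so $w$ is $C^1$ with values in $\mathcal S'$ by dominated convergence. For $t\le T$, the function $w(t)$ vanishes outside $K_T$. Hence so does $\partial_tw(T)$, computed as a left derivative.

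At $t=T$, the combination $\partial_t\widehat w+i\omega\widehat w$ has kernel
$\cos\omega(T-s)+i\sin\omega(T-s)=e^{i\omega T}e^{-i\omega s}$. This gives \eqref{eq:terminal}.
\end{proof}

\section{The energy identity and the Gram matrix}\label{sec:energy}

\begin{lemma}\label{lem:plancherel}
For every pair $y$ of real, compactly supported distributions,
\begin{equation}\label{eq:plancherel}
\E(y)=\frac{c}{32\pi^3k}\int_{\Sph}\int_\R\omega^2\,|Z[y](\omega,\theta)|^2\dd\omega\dd\theta
\qquad\text{in }[0,+\infty].
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho^{-1}=c^2/k$, Plancherel's theorem gives
\[
\E(y)=\frac1{16\pi^3k}\int_{\R^3}\left(|\widehat u_1|^2+c^2|\xi|^2|\widehat u_0|^2\right)\dd\xi.
\]
This remains true for $y\notin\X$. Indeed, $\widehat u_0$ is bounded near the origin, so a finite integral would imply $y\in H^1\times L^2\subset\X$.

The points $(\omega,\theta)$ and $(-\omega,-\theta)$ give the same $\xi$ in \eqref{eq:Z}. By the parallelogram law,
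\[
|Z[y](\omega,\theta)|^2+|Z[y](-\omega,-\theta)|^2
=2c^{-4}\left(|\widehat u_1(\xi)|^2+c^2|\xi|^2|\widehat u_0(\xi)|^2\right).
\]
Integrating over $\omega>0$ and $\theta\in\Sph$ against $\omega^2\dd\omega\dd\theta=c^3\dd\xi$ yields \eqref{eq:plancherel}.
\end{proof}

Expanding the square and using \eqref{eq:sphere} shows that $G$ is a Gram matrix:
\begin{equation}\label{eq:gram}
\frac1{4\pi}\int_{\Sph}\Bigl|\sum_jv_je^{i\omega\theta\cdot z_j/c}\Bigr|^2\dd\theta=\ip{G(\omega)v}{v},
\qquad v\in\mathbb C^M.
\end{equation}

\begin{corollary}[Energy identity]
For every $q\in L^2(0,T)^M$,
\begin{equation}\label{eq:energy}
\E(S_Tq)=\frac{\kappa_0}{2\pi}\int_\R\omega^2\ip{G(\omega)\widehat q(\omega)}{\widehat q(\omega)}\dd\omega
\qquad\text{in }[0,+\infty].
\end{equation}
\end{corollary}

\begin{proof}
Insert \eqref{eq:terminal} in \eqref{eq:plancherel} and integrate in $\theta$ by \eqref{eq:gram}. The resulting constant is $4\pi\rho^2c/(32\pi^3k)=\kappa_0/(2\pi)$.
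\end{proof}

\begin{lemma}\label{lem:G}
One has $0\le G(\omega)\le MI$ for all $\omega\in\R$, and $m(b)>0$ for all $b>0$.
\end{lemma}

\begin{proof}
The matrix $G(\omega)$ is nonnegative by \eqref{eq:gram} and has trace $M$, which gives the first claim. It is continuous in $\omega$ and tends to $I$ as $|\omega|\to\infty$. For the second claim it is therefore enough to show that $G(\omega)$ is positive definite for each $\omega\ne0$. We follow \cite{CFS,MS}.

Suppose that $\ip{G(\omega)v}{v}=0$. The points $x_j=\omega z_j/c$ are distinct, and \eqref{eq:gram} gives $\sum_jv_je^{i\theta\cdot x_j}=0$ for all $\theta\in\Sph$. Avoiding finitely many planes, choose a unit vector $n$ for which the numbers $n\cdot x_j$ are distinct. Let $n'\perp n$ be a unit vector and put $\theta=n'\cos\tau+n\sin\tau$. The sum is an entire function of $\tau$ that vanishes on $\R$, hence everywhere. At $\tau=-is$ with $s$ real, its $j$th term has modulus $|v_j|e^{(n\cdot x_j)\sinh s}$. If $v\ne0$, the nonzero term with the largest $n\cdot x_j$ dominates the others as $s\to+\infty$, and the sum cannot vanish. Thus $v=0$.
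\end{proof}

\section{Coercivity and the reachable space}\label{sec:range}

\subsection{Endpoint conditions and coercivity from one inequality}
\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(ii)}]
Let $b=\pi/(2T)$. For every $\omega\in\R$,
\begin{equation}\label{eq:pointwise}
m(b)\,(\omega^2-b^2)\,I\le\omega^2G(\omega)\le M\omega^2I.
\end{equation}
The upper bound is in Lemma~\ref{lem:G}. The lower bound holds for $|\omega|\ge b$ by the definition of $m(b)$, and for $|\omega|<b$ because its left side is then negative.

For $q\in L^2(0,T)^M$ put $D(q)=(2\pi)^{-1}\int_\R\omega^2|\widehat q|^2\dd\omega$. This is finite exactly when the zero extension of $q$ lies in $H^1(\R)^M$, that is, when $q\in\UT$. In that case $D(q)=\norm q_{\UT}^2$. Inserting \eqref{eq:pointwise} in \eqref{eq:energy} gives, with infinite values allowed,
\begin{equation}\label{eq:two-sided}
m(b)\left(D(q)-b^2\norm q_{L^2}^2\right)\le\kappa_0^{-1}\E(S_Tq)\le M\,D(q).
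\end{equation}
Since $m(b)>0$, the energy is finite exactly when $D(q)$ is finite. This proves (i).

For $q\in\UT$, the sine expansion on $(0,T)$ gives Poincar\'e's inequality $\norm q_{L^2}\le(T/\pi)\norm{q'}_{L^2}$. Hence $b^2\norm q_{L^2}^2\le D(q)/4$, and \eqref{eq:two-sided} yields \eqref{eq:bounds} with $c_T\ge\frac34m(b)$.

The diagonal entries of $G$ contribute $\kappa_0\norm q_{\UT}^2$ to \eqref{eq:energy}. This is the whole energy when $q$ has only one nonzero component, which proves $c_T\le1$ and settles the case $M=1$. For $j\ne\ell$ let $a=|z_j-z_\ell|/c$. Since $\omega^2\sinc(a\omega)=i\omega(e^{-ia\omega}-e^{ia\omega})/(2a)$, Plancherel's theorem gives
\[
\frac1{2\pi}\int_\R\omega^2G_{j\ell}\,\widehat q_\ell\,\overline{\widehat q_j}\dd\omega
=\frac1{2a}\int_0^T\bigl(q_\ell'(s-a)-q_\ell'(s+a)\bigr)q_j(s)\dd s.
\]
If $a\ge T$, both $s-a$ and $s+a$ lie outside $[0,T]$ for $0<s<T$, and the integral is zero. When this holds for every pair, only the diagonal contribution remains. This completes (ii).
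\end{proof}

\subsection{Closed range and an auxiliary source}
\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
By \eqref{eq:bounds}, $S_T$ is a bounded isomorphism of the Hilbert space $\UT$ onto $\Reach$. Thus $\Reach$ is complete, hence closed. Its elements are supported in $K_T$ by Proposition~\ref{prop:terminal}.

Choose a point $z_0\notin\{z_1,\ldots,z_M\}$ with $|z_0-z_1|<cT/2$. Let $\widetilde S_T$ be the terminal map of the array $z_0,z_1,\ldots,z_M$. It is injective on $H^1_0(0,T)^{M+1}$, by part (ii) applied to this array. Therefore
\[
V=\bigl\{\widetilde S_T(g,0,\ldots,0):g\in C_c^\infty(T/2,T)\bigr\}
\]
is infinite-dimensional and meets $\Reach=\widetilde S_T(\{0\}\times\UT)$ only at zero. By \eqref{eq:retarded}, the states in $V$ are supported in $B(z_0,cT/2)\subset K_T$. The codimension is therefore infinite.
\end{proof}

\section{Radiation fields and the reachability criterion}\label{sec:radiation}

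\begin{lemma}\label{lem:radiation}
For compactly supported $y\in\X$, the Fourier transform of $\RF[y]$ in $\sigma$ is $i\omega Z[y]$. The map $\RF$ has a unique continuous extension $\X\to L^2(\R\times\Sph)$, and this extension is injective.
\end{lemma}

\begin{proof}
Each component $u$ of $y$ is integrable. The substitution $p=c(T-\sigma)$ and Fubini's theorem give
\[
\int_\R\Rad u\bigl(c(T-\sigma),\theta\bigr)e^{-i\omega\sigma}\dd\sigma
=c^{-1}e^{-i\omega T}\,\widehat u(-\omega\theta/c).
\]
Under this substitution $-\partial_p=c^{-1}\partial_\sigma$, in the sense of distributions. The bracket in \eqref{eq:radiation} therefore has transform $Z[y]$, which proves the first assertion. Lemma~\ref{lem:plancherel} and Plancherel's theorem in $\sigma$ now give
\[
\E(y)=\frac{c}{16\pi^2k}\norm{\RF[y]}_{L^2(\R\times\Sph)}^2.
\]
Compactly supported states are dense in $\X$. Hence $\RF$ extends uniquely, and the extension satisfies the same identity. In particular it is injective.
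\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iv)}]
Let $q\in\UT$. Then $S_Tq$ is a compactly supported element of $\X$, and $i\omega\widehat q_j$ is the transform of $q_j'$. Multiply \eqref{eq:terminal} by $i\omega$ and invert the Fourier transform. By Lemma~\ref{lem:radiation},
\begin{equation}\label{eq:field}
\RF[S_Tq](\sigma,\theta)=\rho\sum_jq_j'(\sigma+\theta\cdot z_j/c).
\end{equation}
So every reachable state satisfies \eqref{eq:criterion} with $f=q'$, whose components have zero mean.

Conversely, let $y\in\X$ satisfy \eqref{eq:criterion} with $\int_0^Tf_j=0$ for all $j$. Then $q(t)=\int_0^tf(s)\dd s$ belongs to $\UT$, and \eqref{eq:field} gives $\RF[S_Tq]=\RF[y]$. Injectivity of $\RF$ implies $y=S_Tq$. The amplitude is unique by (i) and (ii).
\end{proof}

\section{Conclusions}
The wave equation enters the proof only through the retarded potential and its transform \eqref{eq:terminal}. The weighted norm of that formula is the terminal energy, which gives parts (i)--(iii). Its inverse Fourier transform, differentiated once, is the radiation field, which gives part (iv).

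The paper \cite{AS} contains further results that are not part of its main theorem and are not reproved here. They include the surjectivity and far-field interpretation of $\RF$, reconstruction from arbitrary data, and the long-time rates of $c_T$.

\bigskip
\noindent\textbf{AI Declaration}\par
\noindent This note was written by an AI system.

\end{document}
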